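# Learning to Allocate Treatment in Small Area Causal Inference: Minimax Regret under Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best predictor of an area-specific causal effect can be most accurate when all sampled units in the area are placed in the same arm. Yet such areas do not identify the predictor. We determine the cost of this conflict when $m$ areas, each with $n\ge2$ sampled units, are allocated in sequence. The model has two arms, no covariates, large area populations, and normal errors with known variance. Regret is the total mean squared prediction error in excess of that of an oracle who knows the random-effect distribution and uses the best allocation. For normal random effects, we characterize when a one-arm allocation is the unique optimum, and show that the local minimax regret there is of order $\sqrt m$, with an exact constant. For an unknown random-effect distribution subject to a sufficiently large exponential-moment bound, the minimax regret is $m^{2n/(3n-1)+o(1)}$. Under a further condition on the random-effect density, we find the exact exponent for every set of competing allocations. A single procedure attains all of these exponents.

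**Keywords:** adaptive design, deconvolution, empirical best prediction, minimax regret, random effects, small area

## 1 Introduction

Small area causal inference aims to predict the average treatment effect in each of many subpopulations from a few units per subpopulation. Li, Zhang and Jiang (2026) treat the problem by empirical best prediction (EBP) under a linear mixed model (LMM) with a bivariate area effect. They prove that the EBP asymptotically minimizes the mean squared prediction error (MSPE) for the treatment assignment at hand. An experimenter can also choose the assignment. How many units in each area should be treated?

Their lamb growth example suggests an unexpected answer. The target is a ewe-minus-ram contrast, and some of their cells contain only rams. At their fitted variance components, a cell containing only rams has a smaller MSPE than any other cell of the same size, for all sizes up to about 7,900 (see Section 3). If every cell were sampled that way, however, nothing could be learned about ewes. The best design does not identify its own best predictor, so some areas must be sacrificed to learn it.

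We measure the sacrifice by the regret of a sequential procedure over $m$ areas with $n$ units each. Throughout, errors are normal with known variance, there are no covariates, and the area populations are large. Under the LMM, when a one-arm allocation is the unique optimum, the regret is of order $\sqrt m$, and we obtain the sharp constant.

Without normality of the random effects, two further difficulties arise. First, an area that includes a control has at most $n-1$ treated units. Learning how to predict from $n$ treated units then requires a partial deconvolution. Second, the MSPE need not be unimodal in the number treated. Treating everyone and treating no one can tie for best, while only the inferior allocations can tell which is better. Over an exponential-moment class, these difficulties produce the minimax rate $m^{2n/(3n-1)+o(1)}$, which is $m^{4/5+o(1)}$ for pairs. Under a condition on the density, we classify the exponent according to which allocations compete for the optimum.

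The closest earlier work concerns optimal design for predicting random effects when their covariance is given. See Prus and Schwabe (2016) and, for treatment allocation in multi-center trials, Prus, Benda and Schwabe (2018). Our oracle solves a problem of that kind, whereas our experimenter must learn the distribution from the experiment itself. Adaptive allocation has been studied for estimating a single average effect (Hahn, Hirano and Karlan 2011; Armstrong 2022). Empirical Bayes theory fixes the design, and for light-tailed normal means it gives a total regret that is polylogarithmic in $m$ (Jiang and Zhang 2009; Polyanskiy and Wu 2021). Our results show that the cost becomes polynomial when the design must also be learned. We are not aware of earlier minimax rates for this joint problem.

Several ideas come from elsewhere. An uninformative optimal action causes square-root regret in dynamic pricing (Broder and Rusmevichientong 2012), where the van Trees inequality is an established tool (Keskin and Zeevi 2014). Paying for information through suboptimal actions is the theme of partial monitoring. Finite games there have exponents $0$, $1/2$, $2/3$ or $1$ (Bartók *et al.* 2014), and games with infinitely many outcomes can have others (Lattimore 2022). Our procedure combines successive elimination (Even-Dar, Mannor and Mansour 2006) with Fourier kernel estimators (Stefanski and Carroll 1990; Zhang 1997). Carroll, Delaigle and Hall (2009) used such estimators for prediction when training and future measurements have different noise levels.

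Section 2 defines the regret. Section 3 treats the LMM. Section 4 treats an unknown random-effect distribution, giving the procedure and the matching bounds. Proofs and concluding remarks are in the supplementary material.

## 2 Best prediction under a chosen allocation

Fix $n\ge2$. Suppose that the potential outcomes in area $i=1,\dots,m$ satisfy
$$Y_{ij}(r)=\mu_{ir}+\epsilon_{ij}(r),\qquad r=0,1.\tag{1}$$
The vectors $\mu_i=(\mu_{i0},\mu_{i1})$ are independent with distribution $G$. The errors are independent $N(0,\tau^2)$ and independent of the $\mu_i$. We take $\tau$ as known and scale the outcomes so that $\tau=1$. The target is $d_i=\mu_{i1}-\mu_{i0}$, the large-population limit of the area-specific causal effect.

Of the $n$ units sampled in area $i$, let $k_i$ be treated. We call an allocation $k$ *one-arm* if $k\in\{0,n\}$, and *mixed* otherwise.

*A1.* The allocation $k_i$ is a function of the data from areas $1,\dots,i-1$ and of an independent random seed.

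A *procedure* consists of an allocation rule satisfying A1 and predictors $\check d_i$. It may depend on $m$, and the predictors may use the data from all areas.

The vector $Z_i$ of observed arm means is sufficient for $\mu_i$. For a generic area, write $Z_0$ and $Z_1$ for the control and treated means, and $p_k(z|\mu)$ for the density of $Z$ under allocation $k$. This density is univariate if $k$ is one-arm. Put
$$f_k(z)=\int p_k(z|\mu)\,dG,\qquad a_k(z)=\int(\mu_1-\mu_0)p_k(z|\mu)\,dG,\qquad J_k=\int \frac{a_k^2}{f_k}.$$
The best predictor (BP) is $\delta_k=a_k/f_k$, and its MSPE is $v_k={\rm E}(d_i^2)-J_k$. With $v_*=\min_kv_k$, the *regret* of a procedure is
$$R_m(G)=\sum_{i=1}^m{\rm E}(\check d_i-d_i)^2-mv_*.$$

Let $T_k$ be the number of areas given allocation $k$. By A1, $k_i$ is independent of the outcomes in area $i$, and the conditional mean of $d_i$ given all the data is $\delta_{k_i}(Z_i)$. Hence
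$$R_m(G)=\sum_{k=0}^n(v_k-v_*){\rm E}(T_k)+\sum_{i=1}^m{\rm E}\{\check d_i-\delta_{k_i}(Z_i)\}^2.\tag{2}$$
The first term is the cost of the allocations, and the second is the cost of not knowing the BP.

## 3 Linear mixed models

### 3.1 The oracle allocation

Let $G$ be normal with nonsingular covariance matrix $\Sigma$. As in Li *et al.* (2026), let $\sigma_0^2$ and $\sigma_1^2$ be the variances of $\mu_{i0}$ and $d_i$, and let $\rho$ be their correlation. Write $\Sigma^{-1}=(P_{rs})$. The usual Bayesian design calculation (e.g., Chaloner 1984) inverts the posterior precision $\Sigma^{-1}+{\rm diag}(n-k,k)$ and gives
$$v_k=\frac{n+P_{00}+P_{11}+2P_{01}}{(n-k+P_{00})(k+P_{11})-P_{01}^2}.\tag{3}$$
The denominator is a concave quadratic in $k$ with vertex $(n+\Delta)/2$, where $\Delta=P_{00}-P_{11}$. In the original units,
$$\Delta=\frac{\tau^2(\sigma_1^2+2\rho\sigma_0\sigma_1)}{\sigma_0^2\sigma_1^2(1-\rho^2)}.$$
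Thus $k=n$ is the unique optimum if and only if $\Delta>n-1$, and $k=0$ is the unique optimum if and only if $\Delta<-(n-1)$. In these cases, (2) shows that using both arms in every area has regret proportional to $m$.

For the lamb data, Li *et al.* report $\hat\sigma_0^2=0.000438$, $\hat\sigma_1^2=0.0000528$, $\hat\rho=-0.9918$ and $\hat\tau^2=0.01198$, with rams as arm 0. These values give $\Delta\approx-7{,}900$. At $n=160$, roughly their average cell size, $v_0$ is 24% below $v_{80}$. The fit is close to the boundary, so these numbers are only an illustration.

### 3.2 The exact cost of learning

By symmetry, suppose that $\Delta>n-1$. Parametrize $G$ by $\psi=(\beta,\nu,\vartheta)$ with $\vartheta=(b_0,b_1,\varsigma)$, where
$$\mu_1\sim N(\beta,\nu),\qquad \mu_0|\mu_1\sim N\{b_0+b_1(\mu_1-\beta),\varsigma\}.$$
Let $U_k=\nu/(1+k\nu)$ and $V_k=\nu-U_k$. Under allocation $k$, the predictor of $\mu_1-\beta$ from the treated units is $X=kU_k(Z_1-\beta)$, with $X=0$ if $k=0$. Its variance is $V_k$. For an all-treated area,
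$$\delta_n=\beta-b_0+(1-b_1)X,\tag{4}$$
but the data from that area carry no information about $\vartheta$. For $k<n$,
$$Z_0|Z_1\sim N(b_0+b_1X,S_k),\qquad S_k=\varsigma+b_1^2U_k+(n-k)^{-1}.\tag{5}$$
The information about $\vartheta$ in such an area is therefore
$$I_k=\frac{{\rm diag}(1,V_k,0)}{S_k}+\frac{(0,2b_1U_k,1)'(0,2b_1U_k,1)}{2S_k^2}.$$
The matrix $I_1$ is positive definite. With $Q={\rm diag}(1,V_n,0)$, define the positive constant
$$\Gamma(\psi)=\inf_{x_0,\dots,x_{n-1}>0}\left[\sum_{k<n}x_k(v_k-v_n)+{\rm tr}\Big\{Q\Big(\sum_{k<n}x_kI_k\Big)^{-1}\Big\}\right].\tag{6}$$

**Theorem 1.** Suppose that $G$ is normal, and let $\Psi^{\rm o}$ be the set of $\psi$ for which $\Sigma$ is nonsingular and $\Delta>n-1$.

(i) For every compact $\Psi\subset\Psi^{\rm o}$, there is a procedure with $R_m(\psi)\le\{\Gamma(\psi)+o(1)\}\sqrt m$ uniformly on $\Psi$.

(ii) For every $\psi_0\in\Psi^{\rm o}$, every neighborhood $\mathcal N$ of $\psi_0$ and every procedure,
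$$\liminf_{m\to\infty}m^{-1/2}\sup_{\psi\in\mathcal N}R_m(\psi)\ge\Gamma(\psi_0).$$

The proof is given in Section S1. The procedure gives allocation $k<n$ to about $x_k\sqrt m$ areas, where $x$ approximately solves the convex program (6) at a pilot estimate.

## 4 Unknown random-effect distribution

We now replace normality of $G$ by one or both of the following assumptions, in which $B>1$ is a constant.

*A2.* $\int e^{|\mu|/B}\,dG\le B$.

*A3.* $G$ has a density $g$ with $g(\mu)\le e^{B(1+|\mu-\mu'|)}g(\mu')$ for all $\mu,\mu'$.

Assumption A3 requires no smoothness. It allows Laplace or logistic tails but excludes normal tails, which A2 alone allows.

For a nonempty set $\mathcal K\subset\{0,\dots,n\}$, let $\mathcal G_B(\mathcal K)$ consist of the distributions satisfying A2, A3 and
$$v_k\ge v_*+1/B\quad\text{for all }k\notin\mathcal K.$$
Thus $\mathcal K$ lists the allocations that may be optimal or nearly so. With $w=\max\mathcal K-\min\mathcal K$, define
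$$\kappa(\mathcal K)=\begin{cases}0,&\text{if $\mathcal K$ is a single mixed allocation},\\[2pt] 1/2,&\text{if $\mathcal K$ has several elements, all mixed},\\[2pt] \dfrac{n}{2n-1},&\text{if $\mathcal K$ is a single one-arm allocation},\\[8pt] \min\Big\{\dfrac{n+w}{2n},\dfrac{2n}{3n-1}\Big\},&\text{otherwise}.\end{cases}\tag{7}$$
The function $\kappa$ is nondecreasing under inclusion and never exceeds $4/5$. We show that it is the minimax exponent.

### 4.1 Estimating the BP and its MSPE

Consider a batch of $t\le m$ areas with a common mixed allocation $j$. We use it to estimate $\delta_k$ and $J_k$ for $k\in\{j,n,0\}$. In these three cases, respectively, put
$$\theta=1,\qquad\theta=j/n,\qquad\theta=(n-j)/n.$$

Let $\varphi_u$ be the $N(0,u)$ density, and let $\chi_\omega=1_{[-\omega,\omega]}*\varphi_{1/\omega}$. For $0\le c\le1$ and $\omega\ge2$, let $K_{c,\omega}$ have Fourier transform $\chi_\omega(\xi)e^{c\xi^2/2}$. Define
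$$H_z(Z)=\begin{cases}K_{0,\omega}(z_0-Z_0)K_{0,\omega}(z_1-Z_1),\quad\omega^2=4+n\log t,&k=j,\\ K_{1/j-1/n,\omega}(z-Z_1),\quad\omega^2=4+j\log t,&k=n.\end{cases}$$
For $k=0$, exchange the arms. Let $\hat f(z)$ and $\hat a(z)$ be the batch averages of
$$H_z(Z)\qquad\text{and}\qquad(Z_1-Z_0)H_z(Z)-\frac1j\frac{\partial H_z}{\partial Z_1}+\frac1{n-j}\frac{\partial H_z}{\partial Z_0}.\tag{8}$$

Put $L=\log^2m$. For $|z|\le L$, let $\hat\delta_k(z)$ maximize $2x\hat a(z)-x^2\hat f(z)$ over $|x|\le L$. Let $\hat J_k$ be the integral of this maximum over $|z|\le L$. Set $\hat\delta_k(z)=0$ for $|z|>L$.

**Lemma 1.** Under A2, there is a constant $C=C(n,B)$ such that, for large $m$,
$${\rm E}|\hat J_k-J_k|+{\rm E}\int(\hat\delta_k-\delta_k)^2f_k\le e^{C\sqrt{\log m}}\,t^{-\theta/2}.$$
If A3 also holds, the second term is at most $e^{C\sqrt{\log m}}\,t^{-\theta}$.

The proof is given in Section S2.1.

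### 4.2 Allocation and prediction

Let $\Lambda=\exp\{(\log m)^{2/3}\}$ and $t_l=2^l\lceil\Lambda\rceil$. Start with the active set $\mathcal A_0=\{0,\dots,n\}$. At stage $l=0,1,\dots$, put $\kappa_l=\kappa(\mathcal A_l)$ and carry out the following steps, stopping when $m$ areas have been used.

1. Give each $k\in\mathcal A_l$ to a main batch of $t_l$ areas. Give each of the allocations $1$ and $n-1$ to an auxiliary batch of $\lceil t_l^{\kappa_l}\rceil$ areas.
2. For each $k\in\mathcal A_l$, select the batch of this stage that has the largest $t^\theta$ among those to which Section 4.1 applies. Compute $\hat\delta_k$ from it.
3. If $\mathcal A_l$ has one element, keep it. Otherwise, split each selected batch into $\lceil L\rceil$ nearly equal parts, let $\tilde J_k$ be the median of the resulting estimates $\hat J_k$, and set
$$\mathcal A_{l+1}=\Big\{k\in\mathcal A_l:\tilde J_k\ge\max_{k'\in\mathcal A_l}\tilde J_{k'}-2\Lambda t_l^{\kappa_l-1}\Big\}.$$

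In the main batches of stage $l+1$, predict $d_i$ by $\hat\delta_{k_i}(Z_i)$, using the estimate from stage $l$. In stage 0 and in the auxiliary batches, predict zero. The procedure uses neither $B$ nor $\mathcal K$.

**Theorem 2.** For every $B$ and every nonempty $\mathcal K$, this procedure satisfies
$$\sup_{G\in\mathcal G_B(\mathcal K)}R_m(G)\le m^{\kappa(\mathcal K)+o(1)}.$$

The proof is given in Section S2.2.

### 4.3 Asymptotic optimality

Under normality, (3) allows only adjacent allocations to tie for best. Our first step toward a lower bound shows that in general any two can. The construction uses sparse priors at the detection threshold, a device familiar from Donoho and Johnstone (1994).

**Lemma 2.** Let $0\le j<k\le n$. There are a constant $c>0$ and distributions $G_\lambda$, $1/2\le\lambda\le3/2$, with the following properties.

(i) The coordinates of $G_\lambda$ are independent. Each is a finite mixture of Laplace distributions whose centers and scale do not depend on $\lambda$. The densities satisfy $|g_{\lambda'}/g_\lambda-1|\le2|\lambda'-\lambda|$.

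(ii) Under each $G_\lambda$, we have $v_l\ge\min(v_j,v_k)+c$ for $l\notin\{j,k\}$.

(iii) The difference $D(\lambda)=v_k-v_j$ satisfies $D(1/2)<0<D(3/2)$, and $D(\lambda')-D(\lambda)\ge c(\lambda'-\lambda)$ for $\lambda'>\lambda$.

We shall break a tie by a rapidly oscillating perturbation of $G$. Its first-order effect on the MSPE is proportional to a Fourier coefficient of the BP, so we need that coefficient not to be too small. The next lemma, in the spirit of Ostrowski's theorem on overconvergence, supplies such a coefficient. Write $\mathcal F\phi(\xi)=\int e^{{\rm i}\xi x}\phi(x)\,dx$.

**Lemma 3.** Let $\phi$, $f$ and $b=f\phi$ be real, continuous and integrable. Suppose that $\mathcal Ff$ and $\mathcal Fb$ are $O(e^{-c\xi^2})$ for some $c>0$, so that $f$ and $b$ are entire. If $b/f$ has a pole in $\mathbb C$, then for every $\eta>0$ and all large $X$, there is $\xi\in[X,(1+\eta)X]$ with $|\mathcal F\phi(\xi)|\ge e^{-\eta X^2}$.

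**Theorem 3.** There is $B_0=B_0(n)$ such that, for every $B\ge B_0$ and every $\mathcal K$ with $\kappa(\mathcal K)>0$,
$$\inf_{\rm procedures}\ \sup_{G\in\mathcal G_B(\mathcal K)}R_m(G)\ge m^{\kappa(\mathcal K)-o(1)}.$$

The worst-case rate needs neither A3 nor any separation between allocations.

**Corollary 1.** For $B\ge B_0$, the minimax regret over all $G$ satisfying A2 is $m^{2n/(3n-1)+o(1)}$.

These four results are proved in Section S3. Table 1 lists some of the exponents.

**Table 1.** Minimax exponents when a one-arm allocation competes.

| $n$ | $\mathcal K=\{n\}$ | $\mathcal K=\{n-1,n\}$ | $\mathcal K=\{0,n\}$ (worst case) |
|---|---|---|---|
| 2 | 2/3 | 3/4 | 4/5 |
| 3 | 3/5 | 2/3 | 3/4 |
| 4 | 4/7 | 5/8 | 8/11 |
| 10 | 10/19 | 11/20 | 20/29 |

**Note.** The exponents can be read from Lemma 1. Giving allocation $n-1$ to $t$ areas determines the all-treated quantities to accuracy about $\varepsilon=t^{-(n-1)/(2n)}$. An error in the predictor costs $m\varepsilon^2$, whereas a wrong choice between nearly tied allocations costs $m\varepsilon$. Equating these costs with $t$ gives $n/(2n-1)$ and $2n/(3n-1)$. The exponent $(n+w)/(2n)$ arises when a nearly optimal mixed allocation supplies the information more cheaply.

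# Supplementary Material

Unless defined otherwise, $c$ and $C$ are positive constants that do not depend on $m$ and may change from line to line.

## S1 Proof of Theorem 1

### S1.1 Part (i)

Write $\Phi(x,\psi)$ for the expression minimized in (6). The gaps $v_k-v_n$, $k<n$, are bounded away from zero on $\Psi$, so the infimum may be restricted to a bounded set. Adding $\eta$ to every $x_k$ raises $\Phi$ by at most $C\eta$. Hence, for small $\eta$, a measurable minimizer $x(\psi)$ over $[\eta,1/\eta]^n$ satisfies $\Phi\{x(\psi),\psi\}\le\Gamma(\psi)+C\eta$. Fix such an $\eta$. All bounds below are uniform on $\Psi$.

*Stage 1.* Give allocation 1 to $\lceil m^{1/3}\rceil$ areas and predict zero there. Let $\tilde\psi$ be a point of $\Psi$ whose implied mean and covariance of $Z$ are nearest to the sample values. Then ${\rm E}|\tilde\psi-\psi|^4=O(m^{-2/3})$.

*Stage 2.* Give allocation $n$ to $\lceil m^{3/4}\rceil$ areas. Estimate $(\beta,\nu)$ from their sample mean and variance, and project the estimate onto a compact rectangle in $\mathbb R\times(0,\infty)$ that contains all values allowed by $\Psi$. The error $e_2=|\hat\beta-\beta|+|\hat\nu-\nu|$ satisfies ${\rm E}(e_2^4)=O(m^{-3/2})$. Put $\psi'=(\hat\beta,\hat\nu,\tilde\vartheta)$.

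*Stage 3.* Give each allocation $k<n$ to $t_k=\lceil x_k(\tilde\psi)\sqrt m\rceil$ areas. Let $\dot\ell_i$ be the score for $\vartheta$ in (5). Summing over these areas, set
$$\hat\vartheta=\tilde\vartheta+\Big\{\sum_kt_kI_k(\psi')\Big\}^{-1}\sum_i\dot\ell_i(\psi').$$

*Stage 4.* Give allocation $n$ to all remaining areas, and predict by (4) evaluated at $(\hat\beta,\hat\nu,\hat b_0,\hat b_1)$.

In stages 2 and 3, use the BP evaluated at $\tilde\psi$. This adds $O(m^{-1/3})$ per area to the second term of (2). The first three stages therefore cost $\sum_k(v_k-v_n){\rm E}(t_k)+o(\sqrt m)$.

Now condition on the first two stages. The mean and covariance of the score are smooth in $(\psi,\psi')$. For an area with allocation $k$, Taylor expansion gives
$${\rm E}\{\dot\ell_i(\psi')\}=I_k(\psi')(\vartheta-\tilde\vartheta)+O(|\psi'-\psi|^2+e_2),\qquad{\rm Var}\{\dot\ell_i(\psi')\}=I_k(\psi)+O(|\psi'-\psi|).$$
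The conditional bias of $\hat\vartheta$ thus has mean square $O(m^{-2/3})$. Its conditional covariance is $\{\sum_kt_kI_k(\psi)\}^{-1}+O(m^{-1/2}|\psi'-\psi|)$.

In stage 4, the predictor differs from the BP by $-(\hat b_0-b_0)-(\hat b_1-b_1)X$, plus a term with mean square $O(m^{-3/4})$. Here $X$ is independent of the estimates and has variance $V_n$. Each such area therefore costs
$${\rm E}\,{\rm tr}\Big[Q\Big\{\sum_kt_kI_k(\psi)\Big\}^{-1}\Big]+o(m^{-1/2}).$$
Adding the stages, $R_m(\psi)\le\sqrt m\,{\rm E}\Phi\{x(\tilde\psi),\psi\}+o(\sqrt m)$. Since $\Phi$ is Lipschitz in $\psi$, uniformly for $x\in[\eta,1/\eta]^n$, this is at most $\{\Gamma(\psi)+C\eta+o(1)\}\sqrt m$. Letting $\eta\to0$ sufficiently slowly proves (i).

### S1.2 Part (ii)

Fix $(\beta,\nu)$ at their values under $\psi_0$. Give $\vartheta$ a smooth prior, with finite information matrix $I_\pi$, supported in a ball of small radius $\varepsilon$ about $\vartheta_0$. Expectations in this subsection include the prior. Let $\Omega$ be the posterior covariance of $\vartheta$ given all the data.

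By (4), the prior average of the second term of (2) is at least ${\rm E}\,{\rm tr}(\Omega\hat Q)$, where
$$\hat Q=\sum_{i:k_i=n}(1,X_i,0)'(1,X_i,0).$$
By A1, $M=\hat Q-T_nQ$ is a sum of martingale differences, so ${\rm E}\|M\|^2\le Cm$. It vanishes outside the $2\times2$ block on which $Q$ is invertible. Hence
$$|{\rm tr}(\Omega M)|\le C\|M\|\,{\rm tr}(\Omega Q)\le\Big(\varepsilon m+\frac{C\|M\|^2}{\varepsilon m}\Big){\rm tr}(\Omega Q).$$
Since ${\rm tr}(\Omega Q)\le C\varepsilon^2$, it follows that
$${\rm tr}(\Omega\hat Q)\ge(1-\varepsilon)m\,{\rm tr}(\Omega Q)-C\varepsilon^2(m-T_n)-C\|M\|^2/m.$$
Let $\gamma_k$ be the value of $v_k-v_n$ at $\psi_0$. The average regret is then at least
$$\sum_{k<n}(\gamma_k-C\varepsilon){\rm E}(T_k)+(1-\varepsilon)m\,{\rm tr}\{Q\,{\rm E}(\Omega)\}-C.\tag{S1}$$

The matrix van Trees inequality (see Gill and Levit 1995) bounds the Bayes mean squared error matrix from below by the inverse of the sum of the average Fisher information and the prior information. The scores of successive areas are martingale differences, so
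$${\rm E}(\Omega)\succeq\Big[\sum_{k<n}{\rm E}\{T_kI_k(\psi)\}+I_\pi\Big]^{-1}.$$
Because $I_1(\psi_0)$ is positive definite, $I_k(\psi)\preceq I_k(\psi_0)+C\varepsilon I_1(\psi_0)$ and $I_\pi\preceq C_\varepsilon I_1(\psi_0)$. The matrix in brackets is therefore at most $\sum_kt_kI_k(\psi_0)$, where
$$t_1={\rm E}(T_1)+C\varepsilon\sum_{k<n}{\rm E}(T_k)+C_\varepsilon,\qquad t_k={\rm E}(T_k)+1\quad(k\ne1).$$
Thus (S1) is at least
$$(1-C\varepsilon)\sqrt m\,\Phi(t/\sqrt m,\psi_0)-O(1)\ge(1-C\varepsilon)\Gamma(\psi_0)\sqrt m-O(1).$$
Let $m\to\infty$ and then $\varepsilon\to0$. ∎

## S2 Proofs of Lemma 1 and Theorem 2

### S2.1 Proof of Lemma 1

We begin with bounds on the kernel $K=K_{c,\omega}$. For $1/n\le u\le1$, the function $r=\varphi_u-K*\varphi_{u+c}$ has Fourier transform $\{1-\chi_\omega(\xi)\}e^{-u\xi^2/2}$. Put $b=B+1$. The function $\chi_\omega$ is entire, and the normal tail bound gives
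$$|\chi_\omega(\xi\pm{\rm i}b)|\le e^{\omega b^2/2-\omega(|\xi|-\omega)_+^2/2},\qquad|1-\chi_\omega(\xi\pm{\rm i}b)|\le e^{\omega b^2/2-\omega(\omega-|\xi|)_+^2/2}.$$
For $y\ge0$ and $\omega\ge2$, we also have
$$c(\omega+y)^2-\omega y^2\le c\omega^2+4\omega-\omega y^2/4,\qquad-u(\omega-y)^2-\omega y^2\le-u\omega^2+\omega.$$
Shifting the inversion integrals to the lines ${\rm Im}\,\xi=\pm b$ therefore yields
$$|K(x)|+|K'(x)|\le e^{c\omega^2/2+C\omega-b|x|},\qquad|r(x)|\le e^{-u\omega^2/2+C\omega-b|x|}.\tag{S2}$$

Write $\Lambda_0$ for any factor $e^{C\sqrt{\log m}}$, and $\mu^{(k)}$ for the coordinates of $\mu$ observed under allocation $k$. With the chosen $\omega$, (S2) gives
$$|{\rm E}\{H_z(Z)|\mu\}-p_k(z|\mu)|\le\Lambda_0t^{-\theta/2}e^{-b|z-\mu^{(k)}|}.$$
It also shows that both quantities in (8) have conditional second moments at most $\Lambda_0t^{1-\theta}(1+|\mu|^2)e^{-b|z-\mu^{(k)}|}$. By Gaussian integration by parts, the second quantity in (8) has conditional mean $(\mu_1-\mu_0){\rm E}\{H_z(Z)|\mu\}$. Adding squared bias and variance, we obtain
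$${\rm E}(\hat f-f_k)^2+{\rm E}(\hat a-a_k)^2\le\Lambda_0t^{-\theta}q(z),\qquad q(z)=\int(1+|\mu|^2)e^{-b|z-\mu^{(k)}|}\,dG.\tag{S3}$$
Under A2, $q$ is bounded.

Let $\mathcal E=\{z:|z|\le L,\ |\delta_k(z)|\le L\}$. By A2 and Jensen's inequality, $Z$ and $\delta_k(Z)$ have bounded exponential moments. Thus $\int_{\mathcal E^c}(L^2+\delta_k^2)f_k=O(1/m)$.

Put $e(z)=|\hat a-a_k|+L|\hat f-f_k|$. The maximum of $2xa_k-x^2f_k$ over $|x|\le L$ lies in $[0,\delta_k^2f_k]$ and equals $\delta_k^2f_k$ on $\mathcal E$. Hence
$$|\hat J_k-J_k|\le2L\int_{|z|\le L}e(z)\,dz+O(1/m).\tag{S4}$$
On $\mathcal E$ we also have
$$|\hat\delta_k-\delta_k|\le\min(2L,\,4e/f_k).\tag{S5}$$
Indeed, if $\hat f\ge f_k/2$, then $\hat\delta_k$ is the projection of $\hat a/\hat f$ onto $[-L,L]$, and $|\hat a/\hat f-\delta_k|\le2e/f_k$. Otherwise, $4e/f_k\ge2L$. By (S5), $(\hat\delta_k-\delta_k)^2f_k\le8Le$ on $\mathcal E$. Together with (S3) and (S4), this proves the first assertion.

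Now assume A3. The density $g^{(k)}$ of $\mu^{(k)}$ satisfies the same inequality as $g$. Consequently, $f_k(z)$ and $\int e^{-b|z-\mu^{(k)}|}dG$ are both within constant factors of $g^{(k)}(z)$. By A2, half of the mass of $G$ lies in a fixed ball, so
$$f_k(z)\ge ce^{-B|z|}.\tag{S6}$$
For $|z|\le L$, the part of $q(z)$ coming from $|\mu|\le2B^2L$ is at most $CL^2f_k(z)$. By A2 and (S6), the remaining part is at most $Ce^{-BL}\le Cf_k(z)$. Finally, (S5) gives $(\hat\delta_k-\delta_k)^2f_k\le16e^2/f_k$ on $\mathcal E$. The second assertion follows from (S3). ∎

### S2.2 Proof of Theorem 2

We first check that each batch selected at stage $l$ satisfies
$$t^{-\theta}\le t_l^{\kappa_l-1},\qquad\text{and}\qquad t^{-\theta/2}\le t_l^{\kappa_l-1}\ \text{ if }|\mathcal A_l|\ge2.\tag{S7}$$
It suffices to exhibit one available batch with these properties. For mixed $k$, its own main batch will do. By symmetry, it remains to consider $k=n$. There are three cases.

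- If $\mathcal A_l=\{n\}$, the auxiliary batch with allocation $n-1$ has $t^{-\theta}\le t_l^{-(n-1)/(2n-1)}=t_l^{\kappa_l-1}$.
- If $\kappa_l=2n/(3n-1)$, the same batch has $t^{-\theta/2}\le t_l^{-(n-1)/(3n-1)}=t_l^{\kappa_l-1}$.
- Otherwise, $\kappa_l=(n+w)/(2n)<1$, so $j=n-w$ is active and mixed. Its main batch has $t^{-\theta/2}=t_l^{-j/(2n)}=t_l^{\kappa_l-1}$.

In particular, every batch used in step 3 has at least $\Lambda^{2/5}$ areas, which is much larger than $L$.

All terms in (2) are nonnegative, so we may let the procedure complete every stage with $t_l\le m$, together with the following stage. Condition on the earlier stages. By Lemma 1, (S7) and Markov's inequality, each estimate entering the median has error at most $\Lambda t_l^{\kappa_l-1}$ with probability at least $3/4$, for large $m$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-L/8}$. Thus, outside an event of probability $O(1/m)$, the bound holds for all medians computed at stages with $t_l\le m$.

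When it does, no optimal allocation is removed, and every $k\in\mathcal A_{l+1}$ satisfies
$$v_k-v_*\le4\Lambda t_l^{\kappa_l-1}.\tag{S8}$$
The allocation cost of the main batches of stage $l+1$ is then at most $C\Lambda t_l^{\kappa_l}$. Given the stages before $l$, their expected prediction cost obeys the same bound, by the second assertion of Lemma 1 and (S7). The auxiliary batches of stage $l$ cost at most $Ct_l^{\kappa_l}$, and stage 0 costs at most $C\Lambda$. Therefore
$$R_m(G)\le C\Lambda\Big\{1+\sum_{l:t_l\le m}{\rm E}(t_l^{\kappa_l})\Big\}.\tag{S9}$$

Let $G\in\mathcal G_B(\mathcal K)$. Since $\kappa_l\le4/5$, (S8) implies $\mathcal A_{l+1}\subset\mathcal K$ as soon as $t_l>(4B\Lambda)^5$. By the monotonicity of $\kappa$, each term in the sum in (S9) is at most $C\Lambda^5+m^{\kappa(\mathcal K)}$. There are $O(\log m)$ terms, and $\Lambda=m^{o(1)}$. ∎

## S3 Proofs of Lemma 2, Lemma 3, Theorem 3 and Corollary 1

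### S3.1 Proof of Lemma 2

We first construct a univariate prior. Let $b,b'\in\{0,\dots,n\}$ and $0<\lambda<2$. For large $A$, put $q=e^{-A^2/2}$. Let $F(b,b',\lambda)$ place mass $q/x^2$ at $x=A/\sqrt{b-1/2}$, mass $\lambda q/x'^2$ at $x'=-A/\sqrt{b'-1/2}$, and the remaining mass at zero. Omit the atom at $x$ if $b=0$, and the atom at $x'$ if $b'=0$.

Suppose that $\mu$ has this distribution, and that we observe $l$ independent $N(\mu,1)$ variables. Given $\mu=x$, the log posterior odds of $x$ against zero are
$$\frac{A^2}2\Big(\frac l{b-1/2}-1\Big)+O_{\rm P}(A).$$
As $A\to\infty$, they tend to $+\infty$ if $l\ge b$ and to $-\infty$ otherwise. The log posterior odds of $x'$ against zero tend to $-\infty$. The corresponding statements hold given $\mu=x'$.

The MSPE for $\mu$ equals ${\rm E}(\mu-\mu')^2/2$, where $\mu'$ is a draw from the posterior. Summing over the three pairs of atoms shows that it is
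$$q\{1_{(l<b)}+\lambda1_{(l<b')}+o(1)\}.$$

Now take $\mu_1\sim F(j,k,1)$ and $\mu_0\sim F(n-k,n-j,\lambda)$, independently. Then
$$v_l/q\longrightarrow1_{(l<j)}+1_{(l<k)}+1_{(l>k)}+\lambda1_{(l>j)}.$$
The limit equals $1$ at $l=j$ and $\lambda$ at $l=k$. At every other $l$, it exceeds $\min(1,\lambda)$ by at least 1.

The prior is affine in $\lambda$, so each $v_l$, being an infimum of affine functions, is concave in $\lambda$. Concave functions that converge pointwise to an affine function on $(0,2)$ converge uniformly on $[1/2,3/2]$, as do their one-sided derivatives. Hence (ii) and (iii) hold for some fixed large $A$.

Finally, add independent Laplace variables with a small scale to both coordinates. As the scale tends to zero, $f_l$ and $a_l$ converge in $L^1$, while A2 holds uniformly. The truncation argument leading to (S4) then shows that $v_l$ converges for each $\lambda\in(0,2)$. The smoothed $v_l$ is still concave in $\lambda$, so the preceding argument preserves (ii) and (iii) when the scale is small enough. The resulting density is affine in $\lambda$ and nonnegative for $0\le\lambda\le2$. This gives the inequality in (i). ∎

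### S3.2 Proof of Lemma 3

Suppose that the conclusion fails for a sequence $X\to\infty$. Since $|\mathcal F\phi|$ is even, it is then below $e^{-\eta X^2}$ for $X\le|\xi|\le(1+\eta)X$. Let $\phi_X$ be the entire function with Fourier transform $1_{[-X,X]}\mathcal F\phi$, and put $e_X=b-f\phi_X$. Then
$$2\pi\mathcal Fe_X=\mathcal Ff*(1_{|\xi|>X}\mathcal F\phi)=2\pi\mathcal Fb-\mathcal Ff*(1_{|\xi|\le X}\mathcal F\phi).$$

For $|\xi|\le(1+\eta/2)X$, use the first expression. Within the gap, $\mathcal F\phi$ is below $e^{-\eta X^2}$. Beyond the gap, $\mathcal F\phi$ is bounded and the argument of $\mathcal Ff$ has modulus at least $\eta X/2$. Hence $|\mathcal Fe_X(\xi)|\le Ce^{-c'X^2}$ for some $c'>0$.

For larger $|\xi|$, use the second expression. The argument of $\mathcal Ff$ now has modulus at least $\eta|\xi|/(2+\eta)$, so $|\mathcal Fe_X(\xi)|\le Ce^{-c'\xi^2}$.

By Fourier inversion, $e_X\to0$ uniformly on compact subsets of $\mathbb C$. The entire functions $\phi_X$ therefore converge uniformly to $b/f$ on a small circle around the pole. By the maximum principle, $b/f$ extends holomorphically to the disc, which is a contradiction. ∎

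### S3.3 Proof of Theorem 3

For two distributions $G_\pm$, let ${\rm P}_\pm$ be the laws of all the data and $R_\pm$ the regrets. Let ${\rm KL}_l$ be the Kullback–Leibler divergence between the corresponding laws of one area under allocation $l$. By A1, the chain rule and Pinsker's inequality, the total variation distance between ${\rm P}_+$ and ${\rm P}_-$ satisfies
$$2\,{\rm TV}^2\le\sum_l{\rm E}_+(T_l)\,{\rm KL}_l.\tag{S10}$$
Suppose that allocation $k$ beats every other allocation by at least $\varepsilon$ under $G_+$, and is worse than the best by at least $\varepsilon$ under $G_-$. Then (2) gives
$$R_++R_-\ge\varepsilon\{{\rm E}_+(m-T_k)+{\rm E}_-(T_k)\}\ge\varepsilon m(1-{\rm TV}).\tag{S11}$$

Every density used below is within a factor 2 of a density from Lemma 2. It therefore satisfies A2 and A3 with a constant depending only on $n$. By exchanging the arms, we may assume that $n\in\mathcal K$ whenever $\mathcal K$ contains a one-arm allocation.

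*Case I: $\mathcal K$ has several elements, all mixed.* Choose $j<k$ in $\mathcal K$, and let $\lambda_0$ be the zero of $D$ in Lemma 2. Take $G_\pm=G_{\lambda_0\mp c_1/\sqrt m}$. By Lemma 2(i), ${\rm KL}_l\le16c_1^2/m$, so ${\rm TV}\le1/2$ for small $c_1$. By parts (ii) and (iii), $G_\pm\in\mathcal G_B(\mathcal K)$ for large $B$, and (S11) applies with $\varepsilon=cc_1/\sqrt m$. Thus $R_++R_-\ge c\sqrt m$.

*A perturbation for the remaining cases.* Let $g$ be a density from Lemma 2 with $k=n$. Fix a large $s$, and define $g_\pm=g\pm h$, where
$$h(\mu)=c_s\,\mu_0\varphi_1(\mu_0)\,\varphi_{s^2}(\mu_1)\cos(\omega\mu_1+\alpha).$$
Since $g$ has Laplace tails, we can choose $c_s>0$ so that $|h|\le g/2$ for all $\omega$ and $\alpha$. The integral of $h$ over $\mu_0$ is zero. Hence $g_\pm$ are densities, and ${\rm KL}_n=0$.

Put $u_l=1/(l+s^{-2})$. For $l\ge1$,
$$\int\varphi_{s^2}(x)e^{{\rm i}\omega x}\varphi_{1/l}(z-x)\,dx=\varphi_{s^2+1/l}(z)\exp({\rm i}lu_l\omega z-u_l\omega^2/2).$$
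For $l=0$, the integral without the last factor equals $e^{-u_0\omega^2/2}$.

Let $f_l^h$ and $a_l^h$ be defined like $f_l$ and $a_l$, with $h$ in place of $g$. Differentiating these formulas in $\omega$ handles the factor $\mu_1$ in $a_l^h$. For $\omega\ge1$ we obtain
$$|f_l^h(z)|+\omega^{-1}|a_l^h(z)|\le Ce^{-u_l\omega^2/2-c|z|^2}.$$
Under $g_\pm$, the density of $Z$ is at least $f_l/2$. Using (S6), and bounding ${\rm KL}_l$ by the chi-squared divergence, we get
$${\rm KL}_l\le Ce^{-u_l\omega^2},\qquad|J_l(G_\pm)-J_l(G)|\le C\omega e^{-u_l\omega^2/2}.\tag{S12}$$
Moreover, with $W=\varphi_{s^2+1/n}$ and $\gamma=nu_n<1$,
$$f_n^h=0,\qquad a_n^h(z)=-c_se^{-u_n\omega^2/2}W(z)\cos(\gamma\omega z+\alpha).\tag{S13}$$

We shall let $\omega\to\infty$ with $m$. By (S12), every strictly suboptimal allocation under $G$ eventually keeps at least half of its gap. In both cases below, therefore, $G_\pm\in\mathcal G_B(\mathcal K)$ for large $m$ and all $B\ge B_0$, where $B_0$ does not depend on $s$. Write $\kappa=\kappa(\mathcal K)$ and fix $\zeta>0$.

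*Case II: $\mathcal K=\{n\}$.* Take $G=G_{1/2}$ for any $j<n$, so that $n$ is the unique optimum. Let $\alpha=0$ and $u_{n-1}\omega^2=\kappa\log m$.

Suppose that $R_+\le m^{\kappa-\zeta}$. Then ${\rm E}_+(m-T_n)\le Cm^{\kappa-\zeta}$, and ${\rm TV}\to0$ by (S10) and (S12). Let
$$S=\{z:|z|\le1,\ |\cos(\gamma\omega z)|\ge1/2\},$$
and let $T$ count the areas with $k_i=n$ and $Z_i\in S$. Since $\int_Sf_n\ge c$, A1 gives ${\rm E}_+(T)\ge cm$.

On $S$, the BPs under $G_+$ and $G_-$ differ by at least $ce^{-u_n\omega^2/2}$, by (S13). The squared distances from any prediction to these two values sum to at least half of their squared difference. Thus (2) yields
$$R_++R_-\ge ce^{-u_n\omega^2}\int T\,d({\rm P}_+\wedge{\rm P}_-)\ge ce^{-u_n\omega^2}\{{\rm E}_+(T)-m\,{\rm TV}\}\ge cm^{1-\kappa u_n/u_{n-1}}.$$
As $s\to\infty$, the last exponent tends to $1-\kappa(n-1)/n=\kappa$. For $s$ large enough, it follows that $\max(R_+,R_-)\ge m^{\kappa-\zeta}$ for all large $m$.

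*Case III: $n\in\mathcal K$ and $j=\min\mathcal K<n$.* Take $G=G_{\lambda_0}$, so that exactly $j$ and $n$ are optimal. Since the coordinates of $G$ are independent, Tweedie's formula gives
$$\delta_n(z)=z+\frac{f_n'(z)}{nf_n(z)}-{\rm E}(\mu_0).$$
The function $f_n$ is entire of order at most 2. If it had no zero, Hadamard's factorization theorem would make it a normal density, contrary to (S6). Hence $\delta_n$ has a pole.

Lemma 3 now applies with $\phi=\delta_nW$, $f=f_n$ and $b=a_nW$. Fix a small $\eta>0$, and put $\omega_m^2=2n(1-\kappa)\log m$. For large $m$, there is $\omega\in[\omega_m,(1+\eta)\omega_m]$ with $|\mathcal F\phi(\gamma\omega)|\ge e^{-\eta\omega^2}$. Choose $\alpha$ so that
$$-\int\phi(z)\cos(\gamma\omega z+\alpha)\,dz=|\mathcal F\phi(\gamma\omega)|.$$
By (S13),
$$J_n(G_\pm)-J_n(G)=\pm2\int\delta_na_n^h+\int\frac{(a_n^h)^2}{f_n}=\pm2c_se^{-u_n\omega^2/2}|\mathcal F\phi(\gamma\omega)|+O(e^{-u_n\omega^2}).$$

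If $2\eta<\min(u_n,u_{n-1}-u_n)$, the first term on the right dominates both the remainder and the change in $J_j$ bounded in (S12). Therefore (S11) holds with $k=n$ and
$$\varepsilon=c_se^{-(u_n/2+\eta)\omega^2}.$$
Under $G_+$, each use of allocation $j$ costs at least $\varepsilon$, and each use of an allocation outside $\{j,n\}$ costs at least $c$. By (S10) and (S12),
$${\rm TV}^2\le CR_+\big(\varepsilon^{-1}e^{-u_j\omega^2}+e^{-u_{n-1}\omega^2}\big).\tag{S14}$$

Since $w=n-j$, definition (7) implies
$$2n(1-\kappa)\ge j\qquad\text{and}\qquad2n(1-\kappa)\ge(n-1)\kappa.$$
As $s\to\infty$, we have $u_l\to1/l$ for $l\ge1$ and $u_0\to\infty$. We can thus choose $s$ large and then $\eta$ small so that, for large $m$,
$$\varepsilon\ge m^{\kappa-1-\zeta},\qquad e^{-u_j\omega^2}\le m^{-1+\zeta},\qquad e^{-u_{n-1}\omega^2}\le m^{-\kappa+\zeta}.$$
Then (S14) gives ${\rm TV}^2\le CR_+m^{-\kappa+2\zeta}$. Either $R_+\ge m^{\kappa-3\zeta}$, or ${\rm TV}\le1/2$ and (S11) gives $R_++R_-\ge m^{\kappa-\zeta}/2$. Since $\zeta$ is arbitrary, the proof is complete. ∎

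### S3.4 Proof of Corollary 1

The lower bound is Theorem 3 with $\mathcal K=\{0,\dots,n\}$. For the upper bound, run the procedure of Section 4.2 with $\kappa_l=2n/(3n-1)$ at every stage. The second inequality in (S7) then holds even when only one allocation is active. The first assertion of Lemma 1 therefore suffices to bound the prediction cost, and (S9) holds under A2 alone. ∎

## S4 Concluding remarks

Theorems 2 and 3 show when the polynomial cost of learning can be avoided. If one mixed allocation is clearly best, the regret is subpolynomial, because the best design also identifies its own predictor. For every other set of competing allocations, the minimax exponent is at least $1/2$.

The results of Section 4 determine exponents only. The factors hidden in $m^{o(1)}$ are large, and the procedure has not been tuned or tested for moderate $m$. The lower bounds use rough densities with exponential tails, so smoothness or bounded support may reduce the exponents. Without A3, we have determined only the worst-case exponent.

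Both the oracle and the experimenter assign all units in an area at once. Response-adaptive assignment within an area would change the benchmark and is not covered here. Nor are covariates, an unknown error variance, finite area populations, or more than two arms.
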